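# A Short Proof of the Dong–Linderoth Theorem on Quadratic Programming with Binary Indicators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be the set of triples $(x,z,xx^T)$ with $z\in\{0,1\}^n$ and $0\le x\le z$. Dong and Linderoth showed that the valid linear inequalities for $S$ with nonnegative coefficients on the squares $x_i^2$ define a simple set: the Boolean quadric polytope together with the bounds $X_{ii}\le x_i\le z_i\le 1$. We give a shorter, self-contained proof for every $n$. Instead of analyzing the inequalities, we move a point of this set into $\mathbf{conv}(S)$ by raising its diagonal. The only tool is that a point of $\mathbf{conv}(S)$ stays there when its indicators are increased toward one. The same tool proves their second theorem, on inequalities without off-diagonal terms, with no appeal to a known convex hull description.

**Keywords:** Mixed integer quadratic programs, Valid inequalities, Boolean quadric polytope, Perspective constraints

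## 1 Introduction

Consider a mixed integer quadratic program in which each continuous variable is switched on or off by a binary variable:

$$\min\{c^Tx+d^Tz+x^TQx \mid 0\le x\le z,\ z\in\{0,1\}^n\}. \tag{1}$$

Replacing $xx^T$ by a symmetric matrix variable $X$ turns (1) into a linear problem over the convex hull of

$$S:=\{(x,z,X) \mid z\in\{0,1\}^n,\ 0\le x\le z,\ X=xx^T\}.$$

Valid inequalities for $\mathbf{conv}(S)$ therefore give cuts for (1) and for its constrained variants. We write them as

$$B\bullet X+\alpha^Tx+\gamma\le\delta^Tz, \tag{2}$$

where $B$ is symmetric and $B\bullet X=\sum_{i,j}B_{ij}X_{ij}$. Throughout, *valid* means valid for $S$, or equivalently for $\mathbf{conv}(S)$, and $e$ is the vector of ones.

Dong and Linderoth [5] call a valid inequality (2) with all $B_{ii}\ge0$ a *lifted-posdiag-QPB inequality*. Their Theorem 1 determines the set that these inequalities define, and it is the main subject of this note. Their proof fixes an inequality and reduces to the case $\delta\ge0$ by an auxiliary claim, which is proved by a perturbation argument. It then substitutes $z=x$ and bounds the resulting expression along a convex combination of binary points. We know of no other proof in the literature.

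We work with the point instead. We exhibit one point of $\mathbf{conv}(S)$ whose slack, in every inequality of the class, is at most that of the given point. The auxiliary claim, the distinction between signs of $\delta_i$, and the chain of estimates are then unnecessary. The coefficients $\alpha$, $\gamma$ and $\delta$ never enter this argument.

Section 2 recalls related work and proves the one lemma we need. Section 3 proves Theorem 1 of [5]. Section 4 uses the same lemma to prove Theorem 2 of [5], which concerns diagonal $B$. Section 5 discusses the limits of the argument. No proof relies on a result from the references.

## 2 Basic Properties

Let $\mathbf{ADiag}(X)$ be the vector of entries $X_{ij}$ with $i<j$. The *Boolean quadric polytope* of Padberg [8] is

$$\mathbf{BQP}:=\mathbf{conv}\{(y,\mathbf{ADiag}(yy^T)) \mid y\in\{0,1\}^n\}.$$

Its continuous counterpart is $\mathbf{QPB}:=\mathbf{conv}\{(x,xx^T)\mid x\in[0,1]^n\}$. Burer and Letchford [3] showed that $\mathbf{QPB}$ projects onto $\mathbf{BQP}$, so that inequalities for $\mathbf{BQP}$ remain valid on the whole box. We include the standard one-sentence argument for this validity where it is used.

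Without indicators, the posdiag inequalities are characterized in [5, Proposition 4]. Dey and Khajavirad [4, Lemma 5] prove a related statement for sparse problems, also without indicators, by determining extreme points. With indicators, the full hull is described for $n=1$ in [7] and for $n=2$ in [1, 9].

Our lemma says that indicators can always be turned up.

**Lemma 1.** *If $(x,z,X)\in\mathbf{conv}(S)$ and $z\le z'\le e$, then $(x,z',X)\in\mathbf{conv}(S)$.*

*Proof.* Changing one coordinate at a time, we may assume that $z$ and $z'$ differ only in coordinate $i$. The map that overwrites $z_i$ with $1$ is affine and sends $S$ into $S$, so it sends $\mathbf{conv}(S)$ into $\mathbf{conv}(S)$. The point $(x,z',X)$ lies on the segment between $(x,z,X)$ and its image. ∎

This is an instance of the folklore fact that convex hulls inherit monotonicity; see [2] for monotone polyhedra in general. The auxiliary claim in [5] expresses the same property of $S$ in terms of inequalities. Our simplification comes from applying it to points.

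## 3 Lifted-Posdiag-QPB Inequalities

Define

$$\mathbf{R}:=\{(x,z,X)\mid (x,\mathbf{ADiag}(X))\in\mathbf{BQP},\ \ X_{ii}\le x_i\le z_i\le1,\ i=1,\dots,n\}.$$

**Theorem 1 ([5], Theorem 1).** *The points that satisfy every valid inequality (2) with $B_{11},\dots,B_{nn}\ge0$ are exactly the points of $\mathbf{R}$.*

*Proof.* We first check that $\mathbf{R}$ is defined by inequalities of this class. The bounds $X_{ii}\le x_i\le z_i\le1$ clearly belong to it. A linear inequality defining the polytope $\mathbf{BQP}$ has all $B_{ii}=0$, and it is valid: with $X=xx^T$ it is affine in each $x_i$ separately, so it extends from $\{0,1\}^n$ to $[0,1]^n$.

Conversely, let $(\bar x,\bar z,\bar X)\in\mathbf{R}$, and let $\hat X$ be $\bar X$ with its diagonal raised to $\bar x$. Since $y_i^2=y_i$ for binary $y$, the definition of $\mathbf{BQP}$ makes $(\bar x,\bar x,\hat X)$ a convex combination of the points $(y,y,yy^T)\in S$, $y\in\{0,1\}^n$. By Lemma 1,

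$$(\bar x,\bar z,\hat X)\in\mathbf{conv}(S). \tag{3}$$

This point satisfies every valid inequality. If all $B_{ii}\ge0$, then $B\bullet\bar X\le B\bullet\hat X$, so $(\bar x,\bar z,\bar X)$ satisfies the inequality too. ∎

The matrix $\hat X$ also appears in [5], inside the estimate for a fixed inequality. The step that shortens the proof is the membership (3). It also gives a geometric form of the theorem.

**Corollary 1.** $\mathbf{R}=\mathbf{conv}(S)-\{(0,0,D)\mid D\text{ diagonal with nonnegative entries}\}$.

*Proof.* The inclusion $\subseteq$ follows from (3) with $D=\hat X-\bar X$. For $\supseteq$, the set $\mathbf{R}$ contains $\mathbf{conv}(S)$ by Theorem 1 and is closed under lowering diagonal entries of $X$. ∎

## 4 Diagonal Inequalities and Perspective Constraints

We now take $B$ diagonal, with entries of either sign. The relevant set is

$$\mathbf{P}:=\{(x,z,X)\mid 0\le X_{ii}\le x_i\le z_i\le1,\ \ x_i^2\le X_{ii}z_i,\ i=1,\dots,n\},$$

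whose nonlinear constraints are the perspective constraints of [6, 7].

The proof of the next theorem in [5] splits an inequality into $n$ univariate ones and cites the convex hull for $n=1$ from [7]. Anstreicher and Burer [1] reprove that case using the fact that doubly nonnegative matrices of order four are completely positive. With Lemma 1, we need only the classical device of matching two moments by a distribution on two points, one of which is zero.

**Theorem 2 ([5], Theorem 2).** *The points that satisfy every valid inequality (2) with $B$ diagonal are exactly the points of $\mathbf{P}$.*

*Proof.* The linear constraints of $\mathbf{P}$ are valid and have diagonal $B$. The same holds for the perspective cuts

$$2tx_i-X_{ii}\le t^2z_i,\qquad t\in\mathbb{R},$$

whose slack on $S$ is $(tz_i-x_i)^2$. At a point satisfying all of these inequalities, $x_i^2\le X_{ii}z_i$ follows by taking $t=x_i/z_i$ if $z_i>0$, and from $x_i=0$ if $z_i=0$.

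Conversely, let $(\bar x,\bar z,\bar X)\in\mathbf{P}$. Note that $\bar x_i=0$ if and only if $\bar X_{ii}=0$. In that case put $a_i=p_i=0$, and otherwise put

$$a_i=\bar X_{ii}/\bar x_i,\qquad p_i=\bar x_i^2/\bar X_{ii}.$$

In both cases

$$0\le a_i\le1,\qquad 0\le p_i\le\bar z_i\le 1,\qquad a_ip_i=\bar x_i,\qquad a_i^2p_i=\bar X_{ii}.$$

Let $A=\mathbf{Diag}(a)$, and write $p$ as a convex combination of vectors $y\in\{0,1\}^n$. The same combination of the points $(Ay,y,Ayy^TA)\in S$ is a point $(\bar x,p,\hat X)$ with $\hat X_{ii}=a_i^2p_i=\bar X_{ii}$. By Lemma 1, $(\bar x,\bar z,\hat X)\in\mathbf{conv}(S)$. For diagonal $B$ we have $B\bullet\bar X=B\bullet\hat X$, so $(\bar x,\bar z,\bar X)$ satisfies every valid inequality with diagonal $B$. ∎

## 5 Discussion and Future Work

Both theorems follow one pattern: realize the relevant entries of $(x,X)$ with small indicator values, then raise the indicators by Lemma 1. The statements are those of [5], and only the proofs are offered as new. We have not revisited the results of [5] on semidefinite relaxations or on separation.

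The argument requires that indicators can be switched on freely, and side constraints can destroy this. For example, take $n=2$ and add $z_1+z_2\le1$ to the definition of $S$. The inequality $X_{12}\le0$ becomes valid and has zero diagonal coefficients. Yet it is violated by $\tfrac12(e,e,ee^T)$, which lies in $\mathbf{R}$ and satisfies $z_1+z_2\le1$. It would be interesting to know for which side constraints Theorem 1 survives by simply adding them to $\mathbf{R}$.

Our proofs also leave aside nondiagonal $B$ with a negative diagonal entry. Zhang, Ouyang and Yang [9] classify the extreme valid inequalities for $n=2$ and show that rank-two matrices $B$ are already needed there.
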